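# A Stable Representation Theorem for Transformations that Almost Preserve Mixtures

Claude

*Autonomous unpublished manuscript*

### Abstract

Jaeger (2003) showed that, on a state space with $n\ge 3$ elements, the bijections of the probability simplex that preserve supports and mixtures are the reweightings by a fixed positive vector. We prove that this representation is stable, and we determine the rate. If a map of the simplex onto itself preserves mixtures up to an error $\epsilon$ in an $\ell_q$-norm, $1\le q\le\infty$, then it is uniformly within $C\epsilon\log n$ of a reweighting composed with a permutation. The constant $C$ is absolute, and nothing is assumed about injectivity, continuity or supports. The order $\min\{1,\epsilon\log n\}$ is optimal for all $n\ge3$ and $0<\epsilon\le1$, even among homeomorphisms that preserve supports. The proof rests on a dimension-free theorem for bounded maps from a convex set into a normed space. Under a quantitative nondegeneracy condition, such a map almost preserves mixtures only if it is a quotient of two almost affine maps.

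### Keywords

Probabilistic Reasoning, Mixtures, Hyers–Ulam Stability, Projective Transformations

## 1 Introduction

A rule for manipulating probabilities is often justified by showing that no other rule satisfies some elementary requirement. Such a justification speaks only of rules that satisfy the requirement exactly. A rule that has been estimated from data, or computed with finite precision, will at best satisfy it approximately. One would then like to know that the rule is close to one that has been justified. When the state space is large, one also needs to know how this closeness depends on the number of states.

We study this question for transformations of the probability simplex

$$\Delta^n:=\{(p_1,\ldots,p_n)\in\mathbb R^n\mid p_i\ge0,\ \textstyle\sum_i p_i=1\}.$$

Jaeger (2003, Theorem 2.3) proved that for $n\ge3$ a bijection of $\Delta^n$ preserves sets of support and mixtures if and only if it multiplies the probabilities by fixed positive weights and renormalizes. If only the cardinalities of supports are preserved, a permutation of the states may occur as well. He used this result to argue for Haldane's prior and for an equivariance principle in measure selection.

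Jaeger's theorem is a local form of the fundamental theorem of projective geometry, and much is known about weakening the hypotheses of such theorems. The result closest to ours is due to Páles (2012). Suppose that a map $f$ on a convex set sends every open segment $]p,q[$ into $]fp,fq[$, and that its image is not contained in a line. Páles shows that $f$ is then the quotient of an affine map and a positive affine function. Artstein-Avidan and Slomka (2016) show that for injective maps of real projective space it suffices to consider the lines through finitely many points, and they survey the older literature. Related characterizations of belief distortions and updating rules are given by Chambers, Masatlioglu and Raymond (2023) and by Noor and Yang (2026). In these results the preservation requirements hold exactly.

Approximate requirements are well understood when the mixture *coefficient* is to be preserved. This is the theory of approximately convex functions (Hyers & Ulam 1952, Dilworth, Howard & Roberts 2002) and of quasi-linear maps (Kalton 1978, Ribe 1979, Kalton & Peck 1979). Stability has also been studied for axioms of decision theory (Chambers & Echenique 2025) and for Wigner's theorem (Cuesta & Wolf 2018). In Jaeger's setting, however, the coefficient may change in an arbitrary way from one mixture to the next, so there is no functional equation to start from. We know of no earlier quantitative version of his theorem or that of Páles.

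In section 2 we show that a surjection of $\Delta^n$, $n\geq 3$, that preserves mixtures up to $\epsilon$ is within $C\epsilon\log n$ of one of Jaeger's transformations, and that this order is optimal. In section 3 we state the dimension-free theorem behind the bound. It applies to bounded, nondegenerate maps on arbitrary convex sets, and gives a stable form of the theorem of Páles. The proofs are in appendices A and B.

## 2 Stable Representation Theorem

Logarithms are to base 2. We write $e_1,\ldots,e_n$ for the vertices of $\Delta^n$, and $[p',p'']$ for the set of mixtures $\lambda p'+(1-\lambda)p''$ with $0\le\lambda\le1$. The set $\mathit{support}(p)$ consists of the indices $i$ with $p_i>0$.

Throughout this section, distances are measured in an arbitrary norm on $\mathbb R^n$ that satisfies

$$\|x\|_\infty\le\|x\|\le\|x\|_1. \tag{1}$$

This covers all $\ell_q$-norms, and so, up to a factor 2, the total variation distance.

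**Definition 2.1** Let $\epsilon,\delta\ge0$. A map $t:\Delta^n\to\Delta^n$ is said to

- *$\epsilon$-preserve mixtures* if $\operatorname{dist}(tp,[tp',tp''])\le\epsilon$ whenever $p\in[p',p'']$;
- have a *$\delta$-dense image* if for every $q\in\Delta^n$ there is a $p$ with $\|tp-q\|\le\delta$;
- *preserve sets of support* if $p$ and $tp$ always have the same support.

**Definition 2.2** For $r\in(0,\infty)^n$, the *reweighting* $t_r$ is given by

$$t_r p:=(r_1p_1,\ldots,r_np_n)\Big/\sum_i r_ip_i .$$

The group of all reweightings is denoted $T_n$. A *permutation* of $\Delta^n$ is a map that reorders the coordinates.

Reweightings and permutations preserve mixtures exactly. A map that is uniformly within $\epsilon/2$ of some $t_r\circ\pi$ therefore $\epsilon$-preserves mixtures. Our main result is a converse.

**Theorem 2.3** There is an absolute constant $C$ with the following property. Let $n\ge3$, and let $t:\Delta^n\to\Delta^n$ be a map that $\epsilon$-preserves mixtures and has a $\delta$-dense image.

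**(i)** If $t$ preserves sets of support and $\delta\le1/8$, then there is a $t_r\in T_n$ such that for all $p\in\Delta^n$

$$\|tp-t_rp\|\le C\epsilon\log|\mathit{support}(p)|.$$

**(ii)** Without any assumption on supports, there are a $t_r\in T_n$ and a permutation $\pi$ such that for all $p\in\Delta^n$

$$\|tp-t_r\pi p\|\le C(\epsilon\log n+\delta).$$

For a surjective map one can take $\delta=0$. Jaeger's theorem follows from the case $\epsilon=\delta=0$. As with his theorem, the case $n=2$ must be excluded, since all monotone maps of an interval preserve mixtures.

To see that the bounds have the right order, consider the *power transformations*

$$\tau_\alpha p:=(p_1^\alpha,\ldots,p_n^\alpha)\Big/\sum_i p_i^\alpha\qquad(\alpha>0).$$

These are homeomorphisms of $\Delta^n$ that preserve sets of support. They are among the distortions characterized by Chambers et al. (2023). For $\alpha$ near 1 they play the role that the logarithmic maps of Ribe (1979) and Kalton and Peck (1979) play in the linear theory.

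**Theorem 2.4** Let $n\ge3$, $0<\epsilon\le1$ and $\alpha=1+\epsilon/2$. Then $\tau_\alpha$ $\epsilon$-preserves mixtures, and for every $t_r\in T_n$ and every permutation $\pi$

$$\sup_{p\in\Delta^n}\|\tau_\alpha p-t_r\pi p\|\ge\tfrac1{32}\min\{1,\epsilon\log n\}.$$

Thus, among the surjections that $\epsilon$-preserve mixtures, the worst distance from the exact transformations is of order $\min\{1,\epsilon\log n\}$. The upper and lower constants are independent of $n$, of $\epsilon$, and of the norm in (1).

Although the logarithm cannot be removed, large errors can occur only where the reweighted distribution has large entropy. For $0<\beta<1$ let

$$H_{1-\beta}(q):=\beta^{-1}\log\sum_i q_i^{1-\beta}$$

be the Rényi entropy of order $1-\beta$. The next bound does not involve $n$.

**Theorem 2.5** In Theorem 2.3 (i), the constant $C$ and the reweighting $t_r$ can be chosen so that the following also holds. If $\beta:=C\epsilon$ lies in $(0,1)$, then for all $p\in\Delta^n$

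$$\|tp-t_rp\|\le2\beta\,\bigl(1+H_{1-\beta}(t_rp)\bigr).$$

The following example shows that the condition on the image cannot simply be dropped.

**Example 2.6** Let $j(p)$ be the largest index in the support of $p$. Put $gp:=e_{j(p)}$ if $j(p)\ge3$, and $gp:=\tau_2p$ if $p\in[e_1,e_2]$. The map $g$ preserves mixtures exactly. Indeed, if $p$ lies strictly between $p'$ and $p''$, then $j(p)=\max\{j(p'),j(p'')\}$. So either $gp\in\{gp',gp''\}$, or all three points lie on $[e_1,e_2]$, where $g$ is monotone.

For $0<\epsilon\le1$, the map $tp:=(1-\epsilon/2)gp+(\epsilon/2)p$ preserves sets of support and $\epsilon$-preserves mixtures. It fixes the midpoint of $[e_1,e_2]$, and for small $\epsilon$ it sends $\frac23e_1+\frac13e_2$ close to $\frac45e_1+\frac15e_2$. A reweighting that nearly fixes the midpoint has $r_1/r_2$ close to 1, and so nearly fixes the whole edge. The distance of $t$ from $T_n$ therefore stays bounded away from zero as $\epsilon\to0$.

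## 3 Maps on Convex Sets

The main step towards Theorem 2.3 is to recover the unknown mixture coefficients from a single weight function. This step loses no factor that depends on the dimension, and it does not use the shape of the simplex.

Let $K$ be a convex subset of a real vector space, and let $f$ map $K$ into the closed unit ball of a real normed space $Y$. We define $\epsilon$-preservation of mixtures for $f$ as in Definition 2.1. Two kinds of degeneracy have to be excluded. The image must not be close to a line, and the map must not jump in the manner of Example 2.6.

**Definition 3.1** Let $0<\rho\le1$. Points $p,q\in K$ are *$\rho$-linked* if there is a $z\in[p,q]$ with $\|fz-fp\|\ge\rho$ and $\|fz-fq\|\ge\rho$. The map $f$ is *$\rho$-regular* if there are $o_1,o_2,o_3\in K$ such that

- **(a)** each $fo_i$ has distance at least $\rho$ from the affine hull of the other two;
- **(b)** $o_1$ is $\rho$-linked to $o_2$ and to $o_3$;
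- **(c)** $K$ is the convex hull of the points that are $\rho$-linked to at least one $o_i$.

If $f$ is continuous on segments, then (a) alone implies that $f$ is $\rho/4$-regular. In that case any two points whose images are at least $\rho/2$ apart are $\rho/4$-linked, and every image is at least $\rho/2$ away from $fo_1$ or from $fo_2$.

**Theorem 3.2** For every $\rho\in(0,1]$ there is a constant $C_\rho$, depending only on $\rho$, with the following property. Let $f$ be a $\rho$-regular map from a convex set $K$ into the unit ball of a normed space, and suppose that $f$ $\epsilon$-preserves mixtures. Then there is a function $m:K\to(0,\infty)$ such that for every mixture $p=\lambda p'+(1-\lambda)p''$, with $M:=\lambda m(p')+(1-\lambda)m(p'')$,

$$|m(p)-M|\le C_\rho\,\epsilon M,$$

$$\|m(p)fp-\lambda m(p')fp'-(1-\lambda)m(p'')fp''\|\le C_\rho\,\epsilon M.$$

For $\epsilon=0$ this says that $m$ and $mf$ are affine, which is the conclusion of Páles (2012). For $\epsilon>0$ and in finite dimension, one can go on to approximate $f$ by an exact quotient of affine maps.

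**Theorem 3.3** In the situation of Theorem 3.2, suppose that $K$ has finite dimension $d\ge2$ and that $Y$ is finite-dimensional. Then there are affine maps $A:K\to Y$ and $B:K\to(0,\infty)$ such that for all $p\in K$

$$\|fp-A(p)/B(p)\|\le C'_\rho\,\epsilon\sqrt d\,\log d,$$

where $C'_\rho$ depends only on $\rho$.

The proof of Theorem 3.2 follows the classical plan for the fundamental theorem of projective geometry (Faure & Frölicher 2000), which Jaeger also follows. One lifts $f$ to a map between cones by means of three reference points, and shows that the lift is additive. In the approximate case, the difficulty is that each geometric construction multiplies the error by a constant, while arbitrarily many constructions may be needed to reach a given point. We show that every point linked to a reference point has a lift with a fixed error bound, however the point was reached. The error can therefore be reset after each addition.

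## 4 Conclusions

Jaeger singles out the group $T_n$ on the grounds that, apart from reorderings of the states, every other transformation destroys some mixture relationship. Theorem 2.3 says by how much. For $n\ge3$, a surjection of $\Delta^n$ at uniform distance $D$ from the maps $t_r\circ\pi$ can $\epsilon$-preserve mixtures only if $\epsilon\ge D/(C\log n)$. His argument thus weakens only logarithmically as the state space grows, and the power transformations show that this weakening does occur.

Two quantitative questions remain open. Our constants are effective, but we have not computed or optimized them. We also do not know whether the factor $\sqrt d\log d$ in Theorem 3.3 is optimal for general convex sets.

## A Proof of Theorem 3.2

We pass to cones. Let

$$\hat K:=\{(s,sp)\mid s>0,\ p\in K\}.$$

This set is closed under addition and under multiplication by positive numbers. Two of its elements are called linked if the corresponding points of $K$ are. Give $\hat Y:=\mathbb R\times Y$ the norm $\|(s,y)\|:=\max\{|s|,\|y\|\}$, and let

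$$P:=\{(s,y)\in\hat Y\mid s>0,\ \|y\|\le s\}.$$

On $P$ the norm equals the first coordinate, and so is additive. Write $Nv:=v/\|v\|$. Define $\phi:\hat K\to P$ by $\phi(s,sp):=(1,fp)$. Then $\phi$ is constant on rays, its values are unit vectors, and

$$\operatorname{dist}\bigl(\phi(x+y),[\phi x,\phi y]\bigr)\le\epsilon\qquad(x,y\in\hat K). \tag{2}$$

For $x\in\hat K$ and $v\in P$, we write $x\sim_\eta v$ if $\|\phi x-Nv\|\le\eta$. We call $(v_1,\ldots,v_k)\in P^k$ an *$\eta$-model* of $(x_1,\ldots,x_k)\in\hat K^k$ if

$$\sum_i s_ix_i\sim_\eta\sum_i s_iv_i\qquad\text{for all }s\in[0,\infty)^k\setminus\{0\}.$$

This property is unaffected when some $x_i$ and the corresponding $v_i$ are multiplied by the same positive number.

In this appendix, a *constant* is a positive number that depends only on $\rho$ and on the parameter $c$ or $\sigma$ of the statement being proved. We write $O(\eta)$ for a quantity of norm at most a constant times $\eta$. Vectors $v_1,\ldots,v_k$, with $k\le3$, are *$c$-independent* if

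$$\|v_i\|\le1/c\quad\text{and}\quad\Bigl\|\sum_i\alpha_iv_i\Bigr\|\ge c\sum_i|\alpha_i|\quad\text{for all real }\alpha_i .$$

They are *strongly independent* if they are $c'$-independent for a constant $c'$.

**Lemma A.1**

**(A)** Let $v_1,\ldots,v_k$, $k\le2$, be $c$-independent. If $\|w\|\le1/c$ and $w$ has distance at least $c$ from their span, then $v_1,\ldots,v_k,w$ are strongly independent.

**(B)** If $v_1,v_2,v_3$ are $c$-independent and $E$ is a linear subspace of dimension at most 2, then some $v_i$ has distance at least $c$ from $E$.

**(C)** Let $z,u_1,u_2$ be $c$-independent, with $z\in P$. If a unit vector $q\in P$ is within $\eta$ of both $\operatorname{span}(z,u_1)$ and $\operatorname{span}(z,u_2)$, then $q=Nz+O(\eta)$.

**(D)** For unit vectors $w,v_1,v_2\in P$, not necessarily distinct, the distance from $w$ to $\operatorname{span}(v_1,v_2)$ is at least half its distance to the affine hull of $v_1,v_2$.

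**Proof:** (A) For $u=\sum\alpha_iv_i+\beta w$ we have $|\beta|\le\|u\|/c$ and $c\sum|\alpha_i|\le\|u\|+|\beta|/c$.

(B) Otherwise choose $w_i\in E$ with $\|v_i-w_i\|<c$. A nontrivial relation $\sum\alpha_iw_i=0$ gives $\|\sum\alpha_iv_i\|<c\sum|\alpha_i|$, a contradiction.

(C) Let $\|q-\alpha_iz-\beta_iu_i\|\le\eta$ for $i=1,2$. Subtracting gives $|\beta_1|\le2\eta/c$, so $q=\alpha_1z+O(\eta)$. The first coordinate shows that $\alpha_1\|z\|=1+O(\eta)$.

(D) If $\|w-\alpha_1v_1-\alpha_2v_2\|=\eta$, the first coordinate gives $|1-\alpha_1-\alpha_2|\le\eta$. Replacing $\alpha_1$ by $1-\alpha_2$ yields a point of the affine hull within $2\eta$ of $w$. □

We first treat a single triangle. Relation (4) below is an approximate form of the Ceva relation on which Páles (2012) bases his proof.

**Lemma A.2** Let $\eta\ge\epsilon$, and let $v_1,v_2,v_3\in P$ be $c$-independent. Suppose that

$$x_i\sim_\eta v_i\quad(i=1,2,3),\qquad x_1+x_j\sim_\eta v_1+v_j\quad(j=2,3).$$

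Then $(v_1,v_2,v_3)$ is an $O(\eta)$-model of $(x_1,x_2,x_3)$.

**Proof:** In this proof $\approx$ denotes equality up to $O(\eta)$, and $s,s'$ range over $[0,\infty)^3\setminus\{0\}$. Put

$$Vs:=\sum_i s_iv_i,\qquad \ell(s):=\sum_i s_i\|v_i\|,\qquad\nu(s):=s/\ell(s).$$

Then $V\nu(s)=N(Vs)$, and the coefficients of $\ell$ lie in $[c,1/c]$.

By two applications of (2), $\phi(\sum s_ix_i)$ is within $3\eta$ of the convex hull of the $Nv_i$. We can therefore choose $g(s)\in[0,\infty)^3$, depending only on the ray of $s$, with $\ell(g(s))=1$ and

$$\Bigl\|\phi\Bigl(\sum_i s_ix_i\Bigr)-Vg(s)\Bigr\|\le3\eta .$$

It suffices to show that $g(s)\approx\nu(s)$ for all $s$. By the hypotheses and the independence of the $v_i$, this holds for $s=e_1,e_2,e_3,e_1+e_2,e_1+e_3$. Independence and (2) also give

$$g(s+s')\approx\kappa g(s)+(1-\kappa)g(s')\quad\text{for some }\kappa\in[0,1]. \tag{3}$$

Let $\{i,j,k\}=\{1,2,3\}$, and suppose that $(s_i,s_j)$ and $(s'_i,s'_j)$ are nonzero and proportional. Then

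$$g_i(s)g_j(s')\approx g_j(s)g_i(s'). \tag{4}$$

To see this, put $w:=s_ie_i+s_je_j$. From $s=w+s_ke_k$, (3) and $g(e_k)\approx\nu(e_k)$, we obtain $(g_i(s),g_j(s))\approx\kappa\,(g_i(w),g_j(w))$ for some $\kappa\in[0,1]$. The same holds for $s'$ with some $\kappa'$. Both sides of (4) are thus $\approx\kappa\kappa'g_i(w)g_j(w)$.

For $\xi\in[0,1]$ we have $(1,\xi,1-\xi)=\xi(1,1,0)+(1-\xi)(1,0,1)$. By (3), its image under $g$ is within $O(\eta)$ of the segment $[\nu(1,1,0),\nu(1,0,1)]$. Hence there is a function $h:[0,1]\to[0,1]$, with $h(0)=0$ and $h(1)=1$, such that

$$g(1,\xi,1-\xi)\approx\nu\bigl(1,h(\xi),1-h(\xi)\bigr).$$

Put $\tilde h(\xi):=1-h(1-\xi)$, and let $s=(1,\xi,\zeta)$ with $\xi,\zeta\in[0,1]$. Applying (4) to $s$ and $(1,\xi,1-\xi)$ gives $g_2(s)\approx h(\xi)g_1(s)$. Applying it to $s$ and $(1,1-\zeta,\zeta)$ gives $g_3(s)\approx\tilde h(\zeta)g_1(s)$. Since $\ell(g(s))=1$, it follows that

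$$g(1,\xi,\zeta)\approx\nu\bigl(1,h(\xi),\tilde h(\zeta)\bigr). \tag{5}$$

We now use (4) in the coordinates 2 and 3, together with (5). Comparing $(1,\xi,\xi)$ with $(1,1,1)$ gives $h(\xi)\approx\tilde h(\xi)$, and in particular $h(1/2)\approx1/2$. Comparing $(1,\xi/2,\xi)$ with $(1,1/2,1)$ gives $h(\xi/2)\approx\tilde h(\xi)h(1/2)$. Both relations hold trivially for $\xi=0$. Thus

$$h(\xi)+h(1-\xi)\approx1,\qquad h(\xi/2)\approx h(\xi)/2\qquad(0\le\xi\le1).$$

Let $R:=\sup_\xi|h(\xi)-\xi|\le1$. The second relation gives $|h(\xi)-\xi|\le R/2+O(\eta)$ for $\xi\le1/2$, and the first extends this bound to $\xi\ge1/2$. Hence $R=O(\eta)$. By (5), $g(s)\approx\nu(s)$ whenever $s_1$ is a largest coordinate of $s$.

Finally, (3) gives $g_1(0,1,1)\approx0$, and (4) applied to $(0,1,1)$ and $(1,1,1)$ gives $g_2(0,1,1)\approx g_3(0,1,1)$. So $g(e_2+e_3)\approx\nu(e_2+e_3)$. The facts about $g$ from which we started now hold symmetrically in the three indices. Repeating the argument covers the cases where $s_2$ or $s_3$ is largest. □

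The next lemma adds two points that are modelled relative to the same pair of reference points. The images of the two points are allowed to be close, or equal.

**Lemma A.3** Let $\eta\ge\epsilon$. Let $(v,b,b')$ be an $\eta$-model of $(x,a,a')$, and let $(w,b,b')$ be an $\eta$-model of $(y,a,a')$. If $N(v+w),b,b'$ are $c$-independent, then $x+y\sim_{O(\eta)}v+w$.

**Proof:** Multiplying $x,y,v,w$ by a common factor, we may assume that $z:=v+w$ has norm 1. For $\lambda\in\{1,2\}$ put

$$d_\lambda:=\lambda b+b',\qquad z_\lambda:=z+d_\lambda,\qquad q_\lambda:=\phi(x+y+\lambda a+a').$$

We first show that $q_\lambda=Nz_\lambda+O(\eta)$. Split $x+y+\lambda a+a'$ into two summands, the first of which is $x$, $x+a$ or $x+a'$. By (2) and the two models, for each $u\in U:=\{v,v+b,v+b'\}$ the vector $q_\lambda$ is within $2\eta$ of

$$[Nu,N(z_\lambda-u)]\subseteq\operatorname{span}(z_\lambda,u).$$

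The vectors $z_\lambda,b,b'$ are strongly independent. Let $E$ be a subspace of dimension at most 2 that contains $z_\lambda$. By Lemma A.1 (B), one of $b,b'$ has distance at least a constant from $E$. Both are differences of elements of $U$, so some element of $U$ has at least half that distance from $E$. The elements of $U$ have norm at most $1+1/c$. Using this observation twice, with Lemma A.1 (A), we find $u_1,u_2\in U$ such that $z_\lambda,u_1,u_2$ are strongly independent. Lemma A.1 (C) now gives $q_\lambda=Nz_\lambda+O(\eta)$.

Let $q:=\phi(x+y)$. Applying (2) to $x+y$ and $\lambda a+a'$, we obtain

$$Nz_\lambda=\kappa q+(1-\kappa)Nd_\lambda+O(\eta)$$

for some $\kappa\in[0,1]$. By independence, $\|Nz_\lambda-Nd_\lambda\|\ge c/\|z_\lambda\|\ge c/(1+3/c)$, whereas $\|q-Nd_\lambda\|\le2$. We may assume that $\eta$ is below a suitable constant, since otherwise the lemma is trivial. Then $\kappa$ is at least a constant, and so $q$ is within $O(\eta)$ of $\operatorname{span}(z,d_\lambda)$. As $z,d_1,d_2$ are strongly independent, Lemma A.1 (C) gives $q=z+O(\eta)$. □

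**Lemma A.4** Let $0<\sigma\le1$ and $\epsilon\le\sigma/2$. If $x,y\in\hat K$ are $\sigma$-linked, then $\|\phi x-\phi y\|\ge\sigma$, and there are $\lambda>0$ and $\mu\in[\sigma/4,4/\sigma]$ with

$$x+\lambda y\sim_\epsilon\phi x+\mu\,\phi y.$$

**Proof:** Choose $\lambda>0$ such that $\phi(x+\lambda y)$ is at least $\sigma$ away from both $\phi x$ and $\phi y$. By (2), it is within $\epsilon$ of $(1-\kappa)\phi x+\kappa\phi y$ for some $\kappa\in[0,1]$. Both $\kappa\|\phi x-\phi y\|$ and $(1-\kappa)\|\phi x-\phi y\|$ are then at least $\sigma/2$. Adding gives the first claim. Since $\|\phi x-\phi y\|\le2$, we also have $\kappa,1-\kappa\ge\sigma/4$. Take $\mu:=\kappa/(1-\kappa)$. □

From now on $f$ is $\rho$-regular. We may assume that $\epsilon$ is below a constant $\epsilon_\rho$, because for $\epsilon\ge\epsilon_\rho$ the theorem holds with $m\equiv1$ and $C_\rho=2/\epsilon_\rho$.

We fix reference points. Put $b_i:=(1,fo_i)$. By condition (a) and Lemma A.1 (D), each $b_i$ has distance at least $\rho/2$ from the span of the other two. So $b_1,b_2,b_3$ are $c_0$-independent, where $c_0:=\rho/6$. Condition (b) and Lemma A.4 supply the hypotheses of Lemma A.2 for suitable multiples of the $(1,o_i)$ and of the $b_i$. After rescaling, we obtain positive multiples $a_i$ of $(1,o_i)$ such that

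$$(b_1,b_2,b_3)\text{ is an }O(\epsilon)\text{-model of }(a_1,a_2,a_3),\qquad\phi a_i=b_i. \tag{6}$$

For $s\in[0,\infty)^3$ write $a(s):=\sum s_ia_i$ and $b(s):=\sum s_ib_i$. We say that $v\in P$ *$\eta$-represents* $x\in\hat K$ if $(v,b_1,b_2,b_3)$ is an $\eta$-model of $(x,a_1,a_2,a_3)$.

**Lemma A.5**

**(A)** Let $\eta\ge\epsilon$. If $v$ and $w$ $\eta$-represent $x$ and $y$, respectively, then $v+w$ $O(\eta)$-represents $x+y$.

**(B)** Let $0<\sigma\le1$ and $\epsilon\le\sigma/2$. If $x$ is $\sigma$-linked to some $a_i$, then a positive multiple of $\phi x$ $O(\epsilon)$-represents $x$.

**Proof:** (A) We have to show that $x+y+a(s)\sim_{O(\eta)}v+w+b(s)$ for all $s\in[0,\infty)^3$. Note that $w+b(s)$ $\eta$-represents $y+a(s)$. By Lemma A.1 (A) and (B), there are $i,j$ such that $N(v+w+b(s)),b_i,b_j$ are strongly independent. Apply Lemma A.3 to $x$ and $y+a(s)$, with reference points $a_i,a_j$.

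(B) By Lemma A.4 we can rescale $x$ so that $a_i+x\sim_\epsilon b_i+v$, where $v=\mu\,\phi x$ and $\mu\in[\sigma/4,4/\sigma]$. That lemma also gives $\|b_i-\phi x\|\ge\sigma$. By Lemma A.1 (A), (B) and (D), there is a $j$ such that $b_i,v,b_j$ are strongly independent. Lemma A.2, with $a_i$ as the first point, and (6) show that

$$(v,b_i,b_j)\text{ is an }O(\epsilon)\text{-model of }(x,a_i,a_j). \tag{7}$$

Rescale $x$ and $v$ together so that $\|v\|=1$. Let $c_1$ be a constant such that $v,b_i,b_j$ are $c_1$-independent.

It remains to show that $x+a(s)\sim_{O(\epsilon)}v+b(s)$ for every $s\ne0$. Put $b:=Nb(s)$ and $a:=a(s)/\|b(s)\|$. By (6),

$$(b,b_i,b_j)\text{ is an }O(\epsilon)\text{-model of }(a,a_i,a_j). \tag{8}$$

First assume that $\|b-v\|\le c_1/2$. The vector $N(v+b(s))$ lies on $[v,b]$, so it is within $c_1/2$ of $v$. Hence $N(v+b(s)),b_i,b_j$ are $c_1/2$-independent. By (7) and (8), Lemma A.3 applies to $x$ and $a(s)$, and gives the claim.

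Now assume that $\|b-v\|>c_1/2$. By Lemma A.1 (C), there is an $l\in\{i,j\}$ such that $b$ has distance at least a constant from $\operatorname{span}(v,b_l)$. So $b_l,v,b$ are strongly independent. By (7) and (8), Lemma A.2 applies, and $(b_l,v,b)$ is an $O(\epsilon)$-model of $(a_l,x,a)$. This again gives the claim. □

**Proof of Theorem 3.2:** Fix $\sigma:=c_0/4$. Let $G$ be the set of all $x\in\hat K$ that are $\sigma$-linked to some $a_i$. This set is a union of rays. By Lemma A.5 (B) there is a constant $C_1\ge1$ such that every $x\in G$ is $C_1\epsilon$-represented by a positive multiple $F(x)$ of $\phi x$. We choose $F$ at one point of each ray and extend it so that $F(\lambda x)=\lambda F(x)$ for $\lambda>0$.

Let $x,y\in G$. By Lemma A.5 (A), the vector $z:=F(x)+F(y)$ $C_2\epsilon$-represents $x+y$, for a constant $C_2$. The numbers $\sigma$, $C_1$ and $C_2$ depend only on $\rho$, so we may assume that $2C_2\epsilon\le c_0/4$.

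Rescale $x$ and $y$ together so that $\|z\|=1$. By Lemma A.1 (B) there is an $i$ with $\|z-b_i\|\ge c_0$. We have $\phi a_i=b_i$ and

$$\|\phi(x+y)-z\|\le C_2\epsilon,\qquad\|\phi(x+y+a_i)-\tfrac12(z+b_i)\|\le C_2\epsilon. \tag{9}$$

Thus $\phi(x+y+a_i)$ has distance at least $c_0/2-2C_2\epsilon\ge\sigma$ from both $\phi(x+y)$ and $\phi a_i$. This means that $x+y\in G$. So $G$ is closed under addition. Since $\sigma\le\rho$, condition (c) now gives $G=\hat K$.

We continue with the same $x,y,z,i$. Write $q:=\phi(x+y)$ and $F(x+y)=\mu q$. As this vector $C_1\epsilon$-represents $x+y$,

$$\phi(x+y+a_i)=b_i+\frac{\mu}{1+\mu}(q-b_i)+O(\epsilon).$$

Comparison with (9) gives

$$\Bigl(\frac{\mu}{1+\mu}-\frac12\Bigr)(z-b_i)=O(\epsilon).$$

Since $\|z-b_i\|\ge c_0$ and $\epsilon$ is below a suitable constant, it follows that $\mu=1+O(\epsilon)$. Hence $F(x+y)=z+O(\epsilon)$. Undoing the rescaling, we have shown that, with $\gamma:=C_\rho\epsilon$,

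$$\|F(x+y)-F(x)-F(y)\|\le\gamma\bigl(\|F(x)\|+\|F(y)\|\bigr)\qquad(x,y\in\hat K). \tag{10}$$

Define $m$ by $F(1,p)=(m(p),m(p)fp)$. For $0<\lambda<1$, the two inequalities of the theorem are the two components of (10) at $x=\lambda(1,p')$ and $y=(1-\lambda)(1,p'')$. For $\lambda\in\{0,1\}$ they are trivial. □

## B Remaining Proofs for Sections 2 and 3

We extend (10) to longer sums by adding along a binary tree. This device is familiar from the theory of approximately convex functions and quasi-linear maps (Kalton 1978, Dilworth et al. 2002).

**Lemma B.1** Let $F$ satisfy (10). Place $x_1,\ldots,x_k\in\hat K$ at the leaves of a rooted tree in which every inner node has two children, and let $d_i$ be the depth of $x_i$. Then

$$\Bigl\|F\Bigl(\sum_i x_i\Bigr)-\sum_iF(x_i)\Bigr\|\le\sum_i\bigl((1+\gamma)^{d_i}-1\bigr)\|F(x_i)\|.$$

**Proof:** We use induction on $k$, the case $k=1$ being trivial. Let $y,y'$ be the sums over the two subtrees at the root. The induction hypothesis gives

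$$\Bigl\|F(y)+F(y')-\sum_iF(x_i)\Bigr\|\le\sum_i\bigl((1+\gamma)^{d_i-1}-1\bigr)\|F(x_i)\|,$$

$$\|F(y)\|+\|F(y')\|\le\sum_i(1+\gamma)^{d_i-1}\|F(x_i)\|.$$

The claim follows by applying (10) to $y$ and $y'$. □

A balanced tree has $d_i\le\lceil\log k\rceil$ for all $i$. We will also use that $(1+\gamma)^j-1\le2\gamma j$ whenever $0\le\gamma j\le1$.

**Proof of Theorem 2.3:** By (1), $t$ maps into the unit ball, and all distances in $\Delta^n$ are at most 2. Both parts rest on the following claim.

*Claim.* Let $\theta\ge0$ satisfy $\delta+\epsilon+2\theta\le1/4$. Suppose that $(te_j)_j\ge1-\theta$ for all $j$, and that $(tp)_j\le\theta$ whenever $p_j=0$. Then $t$ is $1/4$-regular.

We take $o_i:=e_i$ for $i=1,2,3$. For condition (a), consider $y=\sum_{i\le3}\alpha_i\,te_i$, where one coefficient equals 1. If $|\alpha_l|$ is the largest of the $|\alpha_i|$, then

$$\|y\|\ge|y_l|\ge|\alpha_l|(1-3\theta)\ge1/4 .$$

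For conditions (b) and (c), it suffices to show that $e_1$ is $1/4$-linked to every $e_j$ with $j\neq1$. Choose $p$ with $\|tp-\frac12(e_1+e_j)\|\le\delta$. Since $n\ge3$, we can write $p$ as a mixture of some $p'\in[e_1,e_j]$ and some $p''\in\Delta^n$ with $p''_1=p''_j=0$. For $l\in\{1,j\}$ we obtain

$$\tfrac12-\delta\le(tp)_l\le(tp')_l+\theta+\epsilon .$$

As $(te_j)_1\le\theta$ and $(te_1)_j\le\theta$, the point $tp'$ has distance at least $\frac12-\delta-\epsilon-2\theta\ge\frac14$ from both $te_1$ and $te_j$. This proves the claim.

When the claim applies, let $F$ and $m$ be as in appendix A, with $\gamma=C_{1/4}\epsilon$. Put $r_i:=m(e_i)$. For $p\in\Delta^n$ let $q:=t_rp$, and let $x_i:=p_i(1,e_i)$ for $i\in\mathit{support}(p)$. Then

$$NF\Bigl(\sum_i x_i\Bigr)=(1,tp),\qquad N\Bigl(\sum_iF(x_i)\Bigr)=\Bigl(1,\sum_i q_i\,te_i\Bigr),\qquad \frac{\|F(x_i)\|}{\|\sum_jF(x_j)\|}=q_i .$$

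For nonzero $v,w$ one has $\|Nv-Nw\|\le2\|v-w\|/\|w\|$. Lemma B.1 therefore gives, for every tree on the support of $p$,

$$\Bigl\|tp-\sum_iq_i\,te_i\Bigr\|\le2\sum_{i\in\mathit{support}(p)}q_i\bigl((1+\gamma)^{d_i}-1\bigr). \tag{11}$$

With a balanced tree and $k:=|\mathit{support}(p)|$, this yields

$$\Bigl\|tp-\sum_iq_i\,te_i\Bigr\|\le4\gamma\lceil\log k\rceil\le8\gamma\log k. \tag{12}$$

If $\gamma\lceil\log k\rceil>1$, then (12) holds trivially, because the left side is at most 2.

**(i)** Since $t$ preserves sets of support, $te_i=e_i$ for all $i$. If $\epsilon>1/8$, the assertion holds for every $r$ as soon as $C\ge16$. Otherwise the claim applies with $\theta=0$, and (12) is the assertion.

**(ii)** Put $\omega:=\delta+\epsilon\lceil\log n\rceil$. We may assume that $\omega\le1/20$, since otherwise the assertion is trivial for $C\ge80$. Repeatedly splitting the support of $p$ into halves shows that

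$$\operatorname{dist}\bigl(tp,\operatorname{conv}\{te_i\mid i\in\mathit{support}(p)\}\bigr)\le\epsilon\lceil\log n\rceil. \tag{13}$$

By density, each $e_j$ is within $\omega$ of the convex hull of $te_1,\ldots,te_n$. Hence for each $j$ there is an $i$ with $(te_i)_j\ge1-\omega$. Since $\omega<1/2$, different $j$ have different $i$. Replacing $t$ by $t\circ\pi^{-1}$ for a suitable permutation $\pi$, we may assume that $(te_j)_j\ge1-\omega$ for all $j$.

Then $\|te_i-e_i\|\le2\omega$, and $(te_i)_j\le\omega$ for $j\ne i$. By (13), $(tp)_j\le2\omega$ whenever $p_j=0$. The claim applies with $\theta=2\omega$, because $\delta+\epsilon+2\theta\le5\omega\le1/4$. From (12) we conclude that

$$\|tp-t_rp\|\le8\gamma\log n+2\omega\le C(\epsilon\log n+\delta).\qquad\square$$

**Proof of Theorem 2.4:** Let $p=x+y$, where $x=\lambda p'$ and $y=(1-\lambda)p''$. Put $u_i:=x_i^\alpha+y_i^\alpha$ and $q:=u/\sum_iu_i$. Then $q\in[\tau_\alpha p',\tau_\alpha p'']$. Since $\alpha\ge1$,

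$$u_i\le p_i^\alpha\le2^{\alpha-1}u_i,$$

and therefore $(\tau_\alpha p)_i\ge2^{1-\alpha}q_i$ for all $i$. It follows that

$$\|\tau_\alpha p-q\|\le\|\tau_\alpha p-q\|_1\le2(1-2^{1-\alpha})\le2(\alpha-1)=\epsilon .$$

We turn to the lower bound. If $\pi$ is not the identity, then $\tau_\alpha$ and $t_r\circ\pi$ differ by at least 1 at some vertex. So let $\pi$ be the identity, and choose $i$ with $r_i$ minimal. Define $p$ by $p_i:=1/2$ and $p_j:=1/(2(n-1))$ for $j\ne i$. Then $(t_rp)_i\le1/2$, whereas

$$(\tau_\alpha p)_i=\frac1{1+2^{-\xi}},\qquad\text{with }\ \xi:=(\alpha-1)\log(n-1)\ge\frac\epsilon4\log n .$$

Hence

$$\|\tau_\alpha p-t_rp\|\ge\frac{1-2^{-\xi}}{2(1+2^{-\xi})}\ge\frac{\min\{1,\xi\}}8\ge\frac1{32}\min\{1,\epsilon\log n\}.\qquad\square$$

**Proof of Theorem 2.5:** Take $C\ge\max\{16,2C_{1/4}\}$. Then $\beta<1$ implies $\epsilon<1/8$, so (11) holds, with $te_i=e_i$ and the same $r$ as in Theorem 2.3 (i). Moreover, $1+\gamma\le4^\gamma\le2^\beta$.

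The integers $\lceil\log(1/q_i)\rceil$, for $i\in\mathit{support}(p)$, satisfy Kraft's inequality. As in Shannon coding, there is thus a tree with $d_i\le\lceil\log(1/q_i)\rceil\le\log(2/q_i)$. For this tree (11) gives

$$\|tp-q\|\le2\Bigl(2^\beta\sum_iq_i^{1-\beta}-1\Bigr)=2(2^\xi-1),\qquad\text{with }\ \xi:=\beta\bigl(1+H_{1-\beta}(q)\bigr).$$

If $\xi\le1$, then $2^\xi-1\le\xi$. If $\xi>1$, the asserted bound $2\xi$ is trivial. □

**Proof of Theorem 3.3:** We use John's (1948) theorem in the following form. Let $Q$ be a convex body, symmetric about the origin, in a real vector space $W$ of dimension $D$. Then $W$ has an inner product whose unit ball contains $Q$, and there are at most $D(D+1)/2$ points $u_j\in Q$ of length 1, and weights $c_j>0$, such that

$$x=\sum_jc_j\langle x,u_j\rangle u_j\quad(x\in W),\qquad\sum_jc_j=D.$$

Let $W$ be the span of $\hat K$, so that $D=d+1$. With $F$ and $\gamma$ as in (10), put

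$$k:=\lceil\log(D^2+1)\rceil,\qquad\beta:=2\gamma k(1+\sqrt D).$$

It suffices to find $A$ and $B$ with $\|f-A/B\|\le4\beta$ on $K$. If $\beta>1/2$, take $A=0$ and $B=1$. So assume that $\beta\le1/2$, which implies $\gamma k\le1$.

Let $S$ be a finite subset of $Z:=\{x\in\hat K\mid\|F(x)\|=1\}$ that spans $W$. Apply John's theorem to $Q:=\operatorname{conv}(S\cup-S)$. The $u_j$ are extreme points of $Q$, so after changing signs we may assume that they lie in $S$. Define a linear map $L:W\to\hat Y$ by

$$Lx:=\sum_jc_j\langle x,u_j\rangle F(u_j).$$

For $x\in S$ put $\alpha_j:=c_j\langle x,u_j\rangle$. The Cauchy–Schwarz inequality gives $\sum_j|\alpha_j|\le\sqrt D$. We have

$$x+\sum_{\alpha_j<0}|\alpha_j|u_j=\sum_{\alpha_j>0}\alpha_ju_j .$$

Apply Lemma B.1 with balanced trees to both sides, and subtract. This gives

$$\|F(x)-Lx\|\le2\gamma k\Bigl(1+\sum_j|\alpha_j|\Bigr)\le\beta\qquad(x\in S).$$

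The set $\mathcal L_S$ of linear maps $L:W\to\hat Y$ with $\|F(x)-Lx\|\le\beta$ on $S$ is therefore nonempty. It is compact, because $S$ spans $W$ and $\hat Y$ is finite-dimensional. Since $\mathcal L_S\cap\mathcal L_{S'}=\mathcal L_{S\cup S'}$, some $L$ belongs to all these sets. By homogeneity, $\|F(x)-Lx\|\le\beta\|F(x)\|$ for all $x\in\hat K$.

Write $L(1,p)=(B(p),A(p))$. Then $A$ and $B$ are affine, $|B-m|\le\beta m$, and $\|A-mf\|\le\beta m$. Hence $B\ge m/2>0$ and $\|A-Bf\|\le2\beta m\le4\beta B$. □
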